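\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathop{}\!\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PN}{\Phi_{\rm N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Iterating Trained Consistency Models: Convex Order,\\ Second-Order Error Bounds and Optimal Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

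\begin{document}
\maketitle

\begin{abstract}
Guarantees for multistep sampling with consistency models (CMs) stop at a plateau that is at least linear in the error of the model, and no guarantee that uses only the size of this error can do better. We show that a model which minimizes the squared consistency loss goes below the plateau. Under a Lipschitz budget, a Jacobian penalty, or any convex regularizer that does not increase when outputs are contracted, the trained model generates a law that the target dominates in convex order. Its error is then controlled by one observable number, the variance it fails to reproduce, and this number is quadratic in the approximation error $\eps$ of the model class. For Lipschitz models we deduce that the worst-case $W_1$ error of the best decreasing $n$-step schedule is $\Theta(\eps^{2-2^{1-n}})$. Iteration thus asymptotically squares the error of the model. The upper bound uses an explicit schedule and no curvature assumption. We extend the second-order bounds to models without stability, to imperfect training, and to local networks, where only the per-pixel error needs to be small.
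\end{abstract}

\section{Introduction}
A consistency model (CM)~\cite{song2023} replaces the numerical integration of a diffusion model's probability-flow ODE~\cite{song2021} by one network evaluation. It can also be run for several steps, by adding fresh noise to its output and evaluating the network again. In practice the second step improves the samples markedly, and later steps bring much less~\cite{song2024,luo2023,kim2024}.

Current theory explains the benefit through the initialization. Additional steps forget the starting law, and the error bound decreases to a plateau set by the error of the model~\cite{lyu2024,chen2025,spagnoletti2026}. The plateau is not an artifact of the proofs. A model with error $\eps$ for one target can be the exact model of another target at distance of order $\eps$, and then no sampler can repair it. If iteration corrects the mistakes of the model itself, the reason must lie in the kind of mistakes that training produces.

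This paper identifies such a reason. We consider errors caused by limited smoothness, a recognized obstacle for one-step generators~\cite{salmona2022,preechakul2026}. A least-squares fit that is too smooth to follow the exact denoiser blurs the target: it averages details without displacing them. Added noise hides a blur up to second order. The next step works at a lower noise level, where the model is more accurate, and regenerates the details. We turn this picture into matching upper and lower bounds:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{The law of a trained CM.} At the fixed point of consistency distillation or training, the generated laws decrease in convex order with the noise level. Their variance deficit certifies their error and can be estimated without a curse of dimensionality. For distillation it is at most twice the squared approximation error (Theorems~\ref{thm:order} and~\ref{thm:deficit}).
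\item \textbf{The exact value of each step.} For Lipschitz models, the optimal worst-case $W_1$ errors after $1,2,3,4,\dots$ steps have orders $\eps,\eps^{3/2},\eps^{7/4},\eps^{15/8},\dots$ (Theorem~\ref{thm:rate}, our main result). For a model known only to have loss $\eps$, the order is $\eps$ for every sampler.
\item \textbf{Beyond Lipschitz budgets.} The second-order gain holds for bounded targets without any stability (Theorem~\ref{thm:bounded}). It is available to any network once a Lipschitz output layer is fitted (Proposition~\ref{prop:robust}). For local networks it holds per pixel, uniformly in the dimension (Theorem~\ref{thm:local}).
\end{itemize}

\paragraph{Relation to existing work.}
Our starting point is Spagnoletti et al.~\cite{spagnoletti2026}, who build on Lyu et al.~\cite{lyu2024} to bound the $W_2$ error by a contracted initial error plus a weighted sum of one-step errors. They propose optimizing schedules from the bound, and report that the bias of empirical Wasserstein estimates prevents them from evaluating it beyond one step. Chen et al.~\cite{chen2025} dispense with stability for bounded targets and obtain, up to logarithms, the square root of the consistency error in the variance-exploding case. Statistical and approximation errors are studied in~\cite{dou2024,gao2026}. We know of no earlier CM sampling bound that is of higher than first order in the approximation error.

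Several of our tools have precedents. For an unconstrained conditional mean, domination in convex order is Jensen's inequality, and the resulting loss of variance has been noted for regression-trained generators~\cite{couplings2026,liu2026}. Hiew et al.~\cite{hiew2025} use convex order and the variance deficit for denoising, and Gozlan and Juillet~\cite{gozlan2020} relate convex order to contractions. The one-level argument in Theorem~\ref{thm:order} is a vector-valued form of a property of completely accretive operators~\cite{benilan1991}. It is also close to the proof that optimality under Lipschitz post-processing implies calibration~\cite{blasiok2023}. Second-order smoothing estimates are classical~\cite{zolotarev1976,chenniles2022}, and the gain of an order in a weak norm is reminiscent of the Aubin--Nitsche argument~\cite{ciarlet1978}. Our lower bound uses the fact that a Lipschitz generator cannot leave gaps~\cite{salmona2022}.

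\section{Background}\label{sec:background}
\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $Z$ always denotes an independent standard Gaussian vector. The law of $tZ$ is $\kappa_t$. We set
\[
 q_t:=(1+t^2)^{-1/2},\qquad \bar t:=\min\{t,1\}.
\]
The Wasserstein distances are $W_1,W_2$, and $\TV(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$. We write $\mu\preceq\nu$ if $\int\varphi\D\mu\le\int\varphi\D\nu$ for all convex $\varphi:\R^d\to\R$. For laws with finite first moments, Strassen's theorem~\cite{strassen1965} states that $\mu\preceq\nu$ if and only if there are $U\sim\mu$ and $X\sim\nu$ with $\E[X\mid U]=U$.

\paragraph{Diffusion models.}
Let $X\sim\pi$ have a finite second moment on $\R^d$, and let $\pi_t:=\kappa_t*\pi$. A general noising process $\alpha X+\sigma Z$ reduces to this one after division by $\alpha$. The probability-flow ODE is
\begin{equation}\label{eq:ode}
 \dot y_t=-t\nabla\log\pi_t(y_t)=\E[Z\mid X+tZ=y_t].
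\end{equation}
Its velocity is bounded in $L^2(\pi_t)$, so almost every trajectory has a limit at $t=0$. Its flow $\Phi_{t\to s}$ transports $\pi_t$ to $\pi_s$. We let $H_t:=L^2(\pi_t;\R^d)$, and write $\|\cdot\|$ and $\ip\cdot\cdot$ for its norm and inner product when the level is clear.

\paragraph{Consistency models.}
A CM is a family of maps $f_t\approx\Phi_{t\to0}$ indexed by a grid $\cT=\{0=\tau_0<\dots<\tau_N\}$. Given $X^{(0)}\sim\rho_0$ and a schedule of positive grid levels $t_1,\dots,t_n$, the sampler computes
\begin{equation}\label{eq:sampler}
 X^{(k)}=f_{t_k}\big(X^{(k-1)}+t_kZ^{(k)}\big),\qquad k=1,\dots,n.
\end{equation}
The law of $X^{(k)}$ is $\rho_k$, and by convention $t_{n+1}:=0$.

\paragraph{Training.}
The $i$-th cell of the grid is trained on a pair $Y_i^-\sim\pi_{\tau_{i-1}}$, $Y_i^+\sim\pi_{\tau_i}$. In \emph{distillation}, $Y_i^-=\Phi_{\tau_i\to\tau_{i-1}}(Y_i^+)$. In \emph{consistency training}, $(Y_i^-,Y_i^+)=(X+\tau_{i-1}Z,X+\tau_iZ)$. The model at $Y_i^+$ is regressed on a frozen copy of the model at $Y_i^-$~\cite{song2023}. With the squared loss and a regularizer $J_t$ at each level, the model agrees with its frozen copy exactly when
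\begin{equation}\label{eq:training}
 f_0=\id,\qquad
 f_{\tau_i}=\operatorname*{arg\,min}_{h\in H_{\tau_i}}\Big\{\tfrac12\E\big|h(Y_i^+)-f_{\tau_{i-1}}(Y_i^-)\big|^2+J_{\tau_i}(h)\Big\}.
\end{equation}
Let $T_ih(y):=\E[h(Y_i^-)\mid Y_i^+=y]$, a linear contraction from $H_{\tau_{i-1}}$ to $H_{\tau_i}$. Then \eqref{eq:training} reads $f_{\tau_i}=\prox_{J_{\tau_i}}(T_if_{\tau_{i-1}})$.

\section{Main results}\label{sec:main}
\subsection{The law generated by a trained model}
We make two assumptions. The first makes the solution of \eqref{eq:training} exist and be unique. The second is relaxed in Section~\ref{sec:beyond}.

\begin{assumption}\label{ass:J}
Each $J_t:H_t\to[0,\infty]$ is convex and lower semicontinuous, with $J_t(0)=0$. Moreover, $J_t(c\circ h)\le J_t(h)$ for every $h\in H_t$ and every $1$-Lipschitz $c:\R^d\to\R^d$.
\end{assumption}

\begin{assumption}\label{ass:trained}
The model $(f_t)_{t\in\cT}$ solves \eqref{eq:training}.
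\end{assumption}

The main example is a \emph{Lipschitz budget} $L_t$, for which $J_t$ is zero on $L_t$-Lipschitz maps and infinite elsewhere. Another is the Jacobian penalty $J_t(h)=\lambda_t\int|\nabla h|_F^2\D\pi_t$. A third is the constraint that $h=c\circ\hat f_t$ for a fixed network $\hat f_t\in H_t$ and some $2$-Lipschitz $c$. The two constraint sets are closed by the Arzel\`a--Ascoli theorem.

Define the law after one step from the target, and its \emph{variance deficit}, by
\[
 \mu_t:=(f_t)_\#\pi_t,\qquad V_t:=\E|X|^2-\E|f_t(X+tZ)|^2 .
\]

\begin{theorem}[Convex order]\label{thm:order}
Under Assumptions~\ref{ass:J} and~\ref{ass:trained}, $\mu_{\tau_N}\preceq\dots\preceq\mu_{\tau_1}\preceq\pi$. For every $t\in\cT$ and $s>0$,
\begin{equation}\label{eq:smoothing}
 W_2(\mu_t,\pi)\le\sqrt{V_t},\qquad
 W_1(\kappa_s*\mu_t,\pi_s)\le\frac{V_t}{2s},\qquad
 \TV(\kappa_s*\mu_t,\pi_s)\le\frac{V_t}{4s^2}.
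\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. An error of size $\sqrt{V_t}$ is therefore seen by the next step only through its square.

It remains to relate $V_t$ to the approximation power of the class. A \emph{reference model} is any family $g_t\in H_t$ with $g_0=\id$. Its error is
\begin{equation}\label{eq:approx}
 \cE_t(g):=\sum_{0<\tau_i\le t}\|T_ig_{\tau_{i-1}}-g_{\tau_i}\|+\Big(\sum_{0<\tau_i\le t}J_{\tau_i}(2g_{\tau_i})\Big)^{1/2}.
\end{equation}
For distillation, the first sum is the accumulated root-mean-square consistency error used in~\cite{chen2025,spagnoletti2026}. Under a Lipschitz budget, the second term vanishes when each $g_t$ is $L_t/2$-Lipschitz.

\begin{theorem}[The deficit is quadratic]\label{thm:deficit}
Under Assumptions~\ref{ass:J} and~\ref{ass:trained}, every reference model satisfies, for all $t\in\cT$,
\[
 \|f_t-g_t\|\le\cE_t(g),\qquad V_t\le2\,\cE_t(g)^2+\sum_{0<\tau_i\le t}\eta_i,
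\]
where $\eta_i:=\E|f_{\tau_{i-1}}(Y_i^-)-T_if_{\tau_{i-1}}(Y_i^+)|^2$. For distillation, $\eta_i=0$. For consistency training with Lipschitz budgets, $\eta_i\le dL_{\tau_{i-1}}^2(\tau_i-\tau_{i-1})^2$, with $L_0:=1$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The constants do not depend on the number of cells.

Some margin between the reference and the budget, here a factor two, is necessary. For $\pi=\mathcal N(0,1)$ and $L_t=(1-\delta)q_t$, the class contains a map within $\delta$ of the exact one. Yet every map in the class has deficit at least $2\delta-\delta^2$, by the Gaussian Poincar\'e inequality.

\subsection{Multistep bounds and exact rates}

\begin{theorem}[Second-order sampling error]\label{thm:recursion}
Let Assumptions~\ref{ass:J} and~\ref{ass:trained} hold, and let each $f_t$ be $L_t$-Lipschitz. Set $Q_{k,n}:=\prod_{j=k}^nL_{t_j}$ and $Q_{n+1,n}:=1$. For every schedule,
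\begin{equation}\label{eq:recursion}
 W_1(\rho_n,\pi)\le Q_{1,n}W_1(\rho_0,\pi)+\sum_{k=1}^{n-1}Q_{k+1,n}\frac{V_{t_k}}{2t_{k+1}}+\sqrt{V_{t_n}} .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Only the last step contributes at first order, so the last level should be low. Each earlier step is charged its deficit divided by the \emph{next} level, so the levels cannot fall too quickly.

We now determine the best compromise. Fix $\Lambda\ge2$, $\eps\in(0,1)$ and a grid. An \emph{instance} consists of a target in any dimension, Lipschitz budgets $L_t$ and a reference model $g$ for distillation, such that
\begin{equation}\label{eq:instance}
 \E|X|^2\le1,\qquad L_t\le\Lambda q_t,\qquad \cE_t(g)\le\eps\,\bar t\qquad\text{for all positive }t\in\cT.
\end{equation}
These are the usual Lipschitz and consistency hypotheses, imposed in the TrigFlow parametrization $t=\tan\vartheta$~\cite{lu2025}. Indeed, a $\Lambda$-Lipschitz function of $X\cos\vartheta+Z\sin\vartheta$ is a $\Lambda q_t$-Lipschitz function of $X+tZ$. A consistency error of $\eps/2$ per unit of $\vartheta$ accumulates to at most $\eps\bar t$.

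Let $\cW_p(t_1,\dots,t_n)$ be the supremum of $W_p(\rho_n,\pi)$ over all instances, where $\rho_0=\delta_0$ and the sampler uses the trained model \eqref{eq:training}.

\begin{theorem}[Exact rate for every number of steps]\label{thm:rate}
Let $n\ge1$ and $\varrho:=\eps^{2^{1-n}}$. The following hold on every grid that contains the schedule in question.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The schedule
\begin{equation}\label{eq:schedule}
 t_1=\eps^{-2},\qquad t_k=\varrho^{\,2^{k-1}-1},\quad k=2,\dots,n,
\end{equation}
satisfies $\cW_1(t_1,\dots,t_n)\le2\Lambda^n\,\eps^{2-2^{1-n}}$.
\item If $\Lambda\ge2^{11}$, every decreasing schedule satisfies $\cW_1(t_1,\dots,t_n)\ge c_n\,\eps^{2-2^{1-n}}$, where $c_n>0$ depends only on $n$. One-dimensional instances suffice.
\end{enumerate}
\end{theorem}
Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}.

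Each step halves the distance from the exponent to $2$, so the second step gains as much in the exponent as all later steps together. For fixed $\Lambda$, about $\log_2\log_2(1/\eps)$ steps give an error of $\eps^2$ up to a power of $\log(1/\eps)$. The next result shows that both the training assumption and the choice of $W_1$ are needed.

\begin{proposition}[First-order barriers]\label{prop:barrier}
Let $\Lambda\ge2^{11}$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Any sampler that receives only the reference model $g$ of an instance has $W_1$ error at least $\eps/2$ on some instance, whatever its cost.
\item Every schedule satisfies $\cW_2(t_1,\dots,t_n)\ge\eps/4$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Comparison with \cite{spagnoletti2026,lyu2024}]
Bound \eqref{eq:recursion} propagates errors in the same way as their learned-map recursion. The difference is the local term: their one-step error is replaced by $V_{t_k}/(2t_{k+1})$ at all steps but the last. Their bounds apply to any model with the stated accuracy, so by Proposition~\ref{prop:barrier}(a) they cannot be of second order. The Gaussian example of \cite{spagnoletti2026} attains their bound through an error in the mean. Theorem~\ref{thm:order} excludes such an error, since $\mu_t$ and $\pi$ have the same mean.
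\end{remark}

\subsection{Bounded targets, and a certificate without stability}
For a bounded target, the deficits alone control the sampler. This covers regularizers that provide no Lipschitz constant.

\begin{theorem}[Bounded targets]\label{thm:bounded}
Let Assumptions~\ref{ass:J} and~\ref{ass:trained} hold. Suppose $\pi$ and $\rho_0$ are supported in a compact convex set $\cK$ of diameter $D>0$. Define
\[
 \theta_t:=\min\Big\{1,\frac D{2t}\Big\},\qquad \delta_1:=\theta_{t_1},\qquad
 \delta_{k+1}:=\theta_{t_{k+1}}\delta_k+\frac{V_{t_k}}{4t_{k+1}^2}.
\]
Then $W_p(\rho_n,\pi)\le D\delta_n^{1/p}+\sqrt{V_{t_n}}$ for $p=1,2$.

In particular, consider distillation with $\cE_t(g)\le\eps t$ for some reference model and some $\eps\in(0,1)$. Let $m:=\lceil\log_2(1/\eps)\rceil$, and use the levels $t_k=2^{2m+1-k}D$, assumed to lie in the grid. Then
\[
 W_2(\rho_{2m+1},\pi)\le4D\eps,\qquad W_1(\rho_{3m+1},\pi)\le(2m+6)D\eps^2 .
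\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\begin{remark}[Comparison with \cite{chen2025}]
For a model with accumulated consistency error $\eps t$, their $W_2$ bound has order at least $D\sqrt\eps$ on every decreasing schedule with two or more steps. Theorem~\ref{thm:bounded} gives $D\eps$ in $W_2$ and nearly $D\eps^2$ in $W_1$, also with no dependence on the dimension. Their result covers every bounded model with this loss. Ours concerns the trained model, and $\eps$ is the error of a reference.
\end{remark}

\paragraph{Estimating the certificate.}
Fix $x_0\in\cK$. Since $\mu_t\preceq\pi$, the deficit $V_t$ is the mean of $|X-x_0|^2-|f_t(X+tZ)-x_0|^2$, a variable with values in $[-D^2,D^2]$. By Hoeffding's inequality, $M$ data points estimate all $N$ deficits within $D^2\sqrt{2\log(2N/\gamma)/M}$ with probability $1-\gamma$. No transport problem has to be solved, and the one-step certificate is two-sided:
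\[
 V_t/(2D)\le W_1(\mu_t,\pi)\le W_2(\mu_t,\pi)\le\sqrt{V_t}.
\]
The recursion for $\delta_k$ is monotone and involves only consecutive levels. Dynamic programming therefore finds the $n$-step schedule with the best certificate in $O(nN^2)$ operations. These certificates rely on Assumption~\ref{ass:trained}; they do not test it.

\subsection{Imperfect training, arbitrary networks and high dimension}\label{sec:beyond}
Departures from \eqref{eq:training} enter at first order, while the approximation error remains squared.

\begin{proposition}[Imperfect training and output layers]\label{prop:robust}
Let $\hat f_t\in H_t$ be arbitrary maps with $\hat f_0=\id$, and let $\hat\mu_t:=(\hat f_t)_\#\pi_t$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let Assumption~\ref{ass:J} hold, let $V_t$ be the deficits of the solution of \eqref{eq:training}, and set $o_i:=\|\hat f_{\tau_i}-\prox_{J_{\tau_i}}(T_i\hat f_{\tau_{i-1}})\|$. If each $\hat f_t$ is $L_t$-Lipschitz, the sampler that uses $\hat f$ satisfies \eqref{eq:recursion} with the additional term $\sum_{k=1}^nQ_{k+1,n}\sum_{0<\tau_i\le t_k}o_i$.
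\item Let $c_t$ minimize $\|c\circ\hat f_t-\Phi_{t\to0}\|$ over $2$-Lipschitz maps $c$. Set $E_t:=\|\hat f_t-\Phi_{t\to0}\|$ and $\Gamma_t:=E_t^2-\|c_t\circ\hat f_t-\Phi_{t\to0}\|^2$. Then $c_t\circ\hat f_t$ satisfies \eqref{eq:smoothing} with $V_t\le2E_t^2$, and the original network satisfies
\[
 W_1(\kappa_s*\hat\mu_t,\pi_s)\le\sqrt{\Gamma_t}+E_t^2/s\qquad\text{for all }s>0 .
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:upper}.

For example, suppose cell $i$ is distilled from an approximate solver $\widetilde\Phi$, with optimality gap $\gamma_i$. Strong convexity of the objective and nonexpansiveness of the proximal map give $o_i\le\sqrt{2\gamma_i}+L_{\tau_{i-1}}\|\widetilde\Phi-\Phi_{\tau_i\to\tau_{i-1}}\|$.

Part (b) assumes nothing about the architecture or how it was trained. The error that survives re-noising at first order is bounded by what an output layer could remove. After fitting such layers, any $\Lambda q_t/2$-Lipschitz model with $E_t\le\eps\bar t$ obeys the bound of Theorem~\ref{thm:rate}(a), by the same proof.

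\paragraph{Local networks.}
So far errors are summed over coordinates, and the gain requires the total error to be below the noise level. For local networks, a small error per coordinate suffices. Let the $d$ coordinates be the vertices of a graph, such as a pixel grid, and let $B(i,r)$ be its balls. Call $h:\R^d\to\R^d$ \emph{$(r,L)$-local} if each $h_i$ is an $L$-Lipschitz function of the coordinates in $B(i,r)$. We measure errors by the mean distance between patch marginals,
\[
 W^{(r)}(\rho,\nu):=\frac1d\sum_{i=1}^dW_1\big(\rho|_{B(i,r)},\nu|_{B(i,r)}\big).
\]

\begin{theorem}[Per-pixel rate]\label{thm:local}
Let $\E|X|^2\le d$, and use the schedule \eqref{eq:schedule} from $\rho_0=\delta_0$. Suppose each $\hat f_{t_k}$ is $(r,\Lambda q_{t_k})$-local, with $\|\hat f_{t_k}-\Phi_{t_k\to0}\|\le\sqrt d\,\eps\,\bar t_k$. Let $f_{t_k}=(\id+v_k)\circ\hat f_{t_k}$, where $v_k$ minimizes $\|f_{t_k}-\Phi_{t_k\to0}\|$ among $(2\cdot4^{n-k}r,1)$-local maps. Then, with $b:=\max_i|B(i,4^nr)|$,
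\[
 W^{(r)}(\rho_n,\pi)\le(n+1)\,b\,(2b\Lambda)^n\,\eps^{2-2^{1-n}} .
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. On graphs of bounded degree the constant does not depend on $d$. Each coordinate of $v_k$ solves a separate convex regression in at most $b$ variables.

\section{Conclusion}
Least-squares training under a smoothness constraint produces errors of martingale type, and re-noising hides such errors up to second order. As a result, $n$ steps reduce an approximation error $\eps$ to $\eps^{2-2^{1-n}}$ in $W_1$, and no decreasing schedule has a better worst-case exponent.

The gain concerns approximation error under the squared population loss. Optimization, estimation and teacher errors enter at first order, and our argument does not cover robust or perceptual losses. The constants are not optimized. We have not studied the degradation caused by very many steps, or measured how closely deployed networks satisfy Assumption~\ref{ass:trained}. The quantity $\Gamma_t$ of Proposition~\ref{prop:robust} suggests an experiment for the latter question.

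\appendix
\section{Proofs of the upper bounds}\label{app:upper}
Set $\xi_i:=T_if_{\tau_{i-1}}-f_{\tau_i}$. The optimality condition of \eqref{eq:training} is
\begin{equation}\label{eq:vi}
 \ip{\xi_i}{h-f_{\tau_i}}\le J_{\tau_i}(h)-J_{\tau_i}(f_{\tau_i})\qquad\text{for all }h\in H_{\tau_i}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\varphi$ be convex with a $1$-Lipschitz gradient. Co-coercivity of $\nabla\varphi$ shows that $c:=\id-\nabla\varphi$ is $1$-Lipschitz. Taking $h=c\circ f_{\tau_i}$ in \eqref{eq:vi} and using Assumption~\ref{ass:J} gives $\ip{\xi_i}{\nabla\varphi\circ f_{\tau_i}}\ge0$. By convexity of $\varphi$ and conditioning on $Y_i^+$,
\[
 \E\varphi\big(f_{\tau_{i-1}}(Y_i^-)\big)-\E\varphi\big(f_{\tau_i}(Y_i^+)\big)\ge\ip{\xi_i}{\nabla\varphi\circ f_{\tau_i}}\ge0 .
\]
By scaling, $\int\varphi\D\mu_{\tau_i}\le\int\varphi\D\mu_{\tau_{i-1}}$ for every convex $\varphi$ with a Lipschitz gradient. A general convex function is the increasing limit of its Moreau envelopes, which have Lipschitz gradients. Monotone convergence gives $\mu_{\tau_i}\preceq\mu_{\tau_{i-1}}$, and $\mu_0=\pi$.

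By Strassen's theorem there are $U\sim\mu_t$ and $X\sim\pi$ with $\E[X\mid U]=U$. Then $\E|X-U|^2=V_t$, which proves the $W_2$ bound. If $u\in C^2$ has $|\nabla^2u|_{\rm op}\le M$, the linear term of its Taylor expansion at $U$ has mean zero. Hence
\[
 |\E u(X)-\E u(U)|\le MV_t/2 .
\]
Apply this to $u=\kappa_s*\varphi$. For a unit vector $v$, Gaussian integration by parts gives
\begin{equation}\label{eq:hessian}
 \partial_v^2u(x)=s^{-1}\E\big[\partial_v\varphi(x+sZ)\,Z\cdot v\big]
 =s^{-2}\E\big[\varphi(x+sZ)\big((Z\cdot v)^2-1\big)\big],
\end{equation}
where the last expression is also valid for bounded measurable $\varphi$. If $\varphi$ is $1$-Lipschitz, we may take $M=1/s$. If $\varphi=\mathbf 1_B-\frac12$, we may take $M=1/(2s^2)$, because $\E|Z_1^2-1|<1$. Taking suprema over $\varphi$ proves the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
We index maps by $i$ instead of $\tau_i$. Put $e_i:=f_i-g_i$, $\zeta_i:=T_ig_{i-1}-g_i$, $j_i:=J_i(2g_i)$ and
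\[
 v_i:=\|T_if_{i-1}\|^2-\|f_i\|^2=\|\xi_i\|^2+2\ip{\xi_i}{f_i}.
\]
Taking $h=0$ in \eqref{eq:vi} shows that $v_i\ge0$. Taking $h=2g_i$, so that $h-f_i=f_i-2e_i$, gives $2\ip{\xi_i}{e_i}\ge\ip{\xi_i}{f_i}-j_i$. Since $e_i+\xi_i=T_ie_{i-1}+\zeta_i$, we obtain
\[
 \big(\|e_{i-1}\|+\|\zeta_i\|\big)^2\ge\|e_i\|^2+\|\xi_i\|^2+2\ip{\xi_i}{e_i}\ge\|e_i\|^2+\tfrac12v_i-j_i .
\]
Let $S_i:=\|e_i\|^2+\frac12\sum_{l\le i}v_l$. Then $S_0=0$, $\|e_{i-1}\|\le\sqrt{S_{i-1}}$, and therefore $S_i\le(\sqrt{S_{i-1}}+\|\zeta_i\|)^2+j_i$. For $a,b,j\ge0$ we have $(a+\sqrt b)^2+j\le(a+\sqrt{b+j})^2$. Induction now gives $\sqrt{S_k}\le\cE_{\tau_k}(g)$, which bounds $\|e_k\|$.

By orthogonality of conditional expectation, $\eta_i=\|f_{i-1}\|^2-\|T_if_{i-1}\|^2$. Thus
\[
 V_{\tau_k}=\|f_0\|^2-\|f_k\|^2=\sum_{i\le k}(v_i+\eta_i)\le2S_k+\sum_{i\le k}\eta_i .
\]
In distillation, $Y_i^-$ is a function of $Y_i^+$, so $\eta_i=0$. In consistency training, $\eta_i\le\E|f_{i-1}(Y_i^-)-f_{i-1}(Y_i^+)|^2\le dL_{\tau_{i-1}}^2(\tau_i-\tau_{i-1})^2$.
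\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursion}]
We measure errors after noising. Let $d_k:=W_1(\kappa_{t_k}*\rho_{k-1},\pi_{t_k})$ for $1\le k\le n+1$. Convolution does not increase $W_1$, so $d_1\le W_1(\rho_0,\pi)$. The Lipschitz property and the triangle inequality alone give
\begin{equation}\label{eq:onestep}
 W_1(\rho_k,\mu_{t_k})\le L_{t_k}d_k,\qquad
 d_{k+1}\le L_{t_k}d_k+W_1(\kappa_{t_{k+1}}*\mu_{t_k},\pi_{t_{k+1}}).
\end{equation}
By \eqref{eq:smoothing}, the last term is at most $V_{t_k}/(2t_{k+1})$ if $k<n$, and at most $\sqrt{V_{t_n}}$ if $k=n$. Unrolling proves the claim, since $d_{n+1}=W_1(\rho_n,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Theorem~\ref{thm:deficit} gives $V_t\le2\eps^2\bar t^{\,2}$. The schedule satisfies $\bar t_k^{\,2}/t_{k+1}=1/\varrho$ for $k<n$, and $\bar t_n=\eps/\varrho$. Also $L_{t_1}\le\Lambda\eps^2$ and $W_1(\delta_0,\pi)\le1$. By \eqref{eq:recursion} and $\Lambda\ge2$,
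\[
 W_1(\rho_n,\pi)\le\Lambda^n\eps^2+\Big(\sum_{k=1}^{n-1}\Lambda^{n-k}+\sqrt2\Big)\frac{\eps^2}\varrho\le2\Lambda^n\frac{\eps^2}\varrho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The distance to $\cK$ is a convex function, so $\mu_t\preceq\pi$ implies $\mu_t(\cK)=1$. Since $\pi_t$ has a positive density, $f_t\in\cK$ Lebesgue-almost everywhere. All $\rho_k$ are therefore supported in $\cK$.

Pinsker's inequality gives $\TV(\kappa_t*\delta_x,\kappa_t*\delta_y)\le\theta_t$ for $x,y\in\cK$. By maximal coupling, $\TV(\kappa_t*\nu,\kappa_t*\nu')\le\theta_t\TV(\nu,\nu')$ for laws $\nu,\nu'$ on $\cK$. We claim that $\TV(\kappa_{t_k}*\rho_{k-1},\pi_{t_k})\le\delta_k$. This holds for $k=1$. If it holds for $k$, then $\TV(\rho_k,\mu_{t_k})\le\delta_k$, and inserting $\kappa_{t_{k+1}}*\mu_{t_k}$ and using \eqref{eq:smoothing} gives it for $k+1$. Finally, $W_p(\rho_n,\mu_{t_n})\le D\delta_n^{1/p}$ and $W_p(\mu_{t_n},\pi)\le\sqrt{V_{t_n}}$.

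For the halving schedule, $\delta_1\le\eps^2$, and Theorem~\ref{thm:deficit} gives $V_{t_k}/(4t_{k+1}^2)\le2\eps^2$. For $k\le2m+1$ we have $\theta_{t_k}\le\frac12$, so $\delta_{2m+1}\le4\eps^2$. It follows that $\delta_{3m+1}\le(2m+4)\eps^2$. The stated bounds follow from $t_{2m+1}=D$ and $t_{3m+1}\le\eps D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
(a) The maps $T_i$ and $\prox_{J_{\tau_i}}$ are nonexpansive, so $\|\hat f_{\tau_i}-f_{\tau_i}\|\le o_i+\|\hat f_{\tau_{i-1}}-f_{\tau_{i-1}}\|$. Hence $W_1(\hat\mu_t,\mu_t)\le\sum_{0<\tau_i\le t}o_i$. Apply \eqref{eq:onestep} to $\hat f$, and bound its last term by inserting $\kappa_{t_{k+1}}*\mu_{t_k}$.

(b) Consider distillation on the grid $\{0,t\}$ with the constraint set $\{c\circ\hat f_t: c\text{ is $2$-Lipschitz}\}$. The trained model is $c_t\circ\hat f_t$. The reference $g_t=\hat f_t$ has $J_t(2g_t)=0$ and $\cE_t(g)=E_t$. Theorems~\ref{thm:order} and~\ref{thm:deficit} give the first claim. The trained model is the projection of $\Phi_{t\to0}$ onto a convex set that contains $\hat f_t$, so $\|\hat f_t-c_t\circ\hat f_t\|^2\le\Gamma_t$. The triangle inequality gives the second claim.
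\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Kantorovich duality, $W^{(R)}(\rho,\nu)$ is the supremum of $d^{-1}\sum_i\int h_i\D(\rho-\nu)$ over $(R,1)$-local $h$. It does not increase under convolution with $\kappa_s$. Set $R_k:=4^{n-k}r$ and $d_k:=W^{(R_{k-1})}(\kappa_{t_k}*\rho_{k-1},\pi_{t_k})$. Each vertex belongs to at most $b$ balls of any radius $R\le R_0$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:local-w2}
 W^{(R)}(\rho,\nu)\le\sqrt{b/d}\;W_2(\rho,\nu).
\end{equation}
In particular, $d_1\le\sqrt b$.

If $h$ is $(R,L)$-local with $R\le R_0$ and $h'$ is $(R',L')$-local, then $h\circ h'$ is $(R+R',\sqrt b\,LL')$-local. As $3R_k+r\le R_{k-1}$, the map $h\circ f_{t_k}$ is $(R_{k-1},2b\Lambda q_{t_k})$-local whenever $h$ is $(R_k,1)$-local. Therefore
\begin{equation}\label{eq:local-rec}
 d_{k+1}\le2b\Lambda q_{t_k}d_k+W^{(R_k)}(\kappa_{t_{k+1}}*\mu_{t_k},\pi_{t_{k+1}}).
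\end{equation}

Fix $k$ and drop the level from the notation. Put $\xi:=\Phi-f$, $e:=f-\hat f$ and $E:=\|\xi+e\|$. The map $f$ is the projection of $\Phi$ onto a closed convex set, so
\[
 \ip\xi{v\circ\hat f}\le\ip\xi e\qquad\text{for all $(2R_k,1)$-local }v .
\]
Let $k<n$ and $s:=t_{k+1}$. Given an $(R_k,1)$-local $h$, put $u:=\sum_i\kappa_s*h_i$. By \eqref{eq:hessian}, the Hessian of the $i$-th term has norm at most $1/s$, and it involves only the coordinates in $B(i,R_k)$. Hence $|\nabla^2u|_{\rm op}\le b/s$, and $\nabla u$ is $(2R_k,b/s)$-local. The choices $v=\pm(s/b)\nabla u$ give $|\ip\xi{\nabla u\circ\hat f}|\le(b/s)\ip\xi e$. Expanding both $u\circ\Phi$ and $u\circ f$ around $\hat f$, we obtain
\[
 \Big|\int u\D(\pi-\mu_{t_k})\Big|\le\frac bs\ip\xi e+\frac b{2s}\big(E^2+\|e\|^2\big)\le\frac{bE^2}s,
\]
because $2\ip\xi e+\|e\|^2\le E^2$. Dividing by $d$ bounds the last term of \eqref{eq:local-rec} by $b\eps^2\bar t_k^{\,2}/t_{k+1}=b\eps^2/\varrho$. For $k=n$, \eqref{eq:local-w2} and $\|\xi\|\le E$ bound it by $\sqrt b\,\eps\bar t_n=\sqrt b\,\eps^2/\varrho$. Unroll \eqref{eq:local-rec}, using $q_{t_1}\le\eps^2$.
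\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
The target below is a Gaussian with narrow gaps, which the model can resolve only below a threshold level. We never solve the training problem explicitly. The Lipschitz budget forces mass into the gaps, and convex order turns this excess into an error that later steps cannot remove.

\subsection{An oscillating target}
Let $d=1$, and let $\phi$ and $\PN$ be the standard normal density and distribution function. Fix $\beta:=2^{-8}$ and $0<w\le1/25$. Divide $[0,mw)$ into $m:=\lfloor1/w\rfloor\ge1/(2w)$ cells of length $w$, and let $A$ be the union of their right halves. Define $\omega:=\beta$ on $A$ and $\omega:=1$ outside the cells. On the left half of each cell, let $\omega$ be the constant that gives the cell the same mass under $\omega\phi$ as under $\phi$. Since $\phi$ decreases on $[0,1]$, this constant lies in $[1,2]$.

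Let $\pi$ have density $\omega\phi$, and let $F_t$ be the distribution function of $\pi_t$. Put
\[
 G_t:=\PN^{-1}\circ F_t,\qquad\psi:=F_0^{-1}\circ\PN .
\]
In dimension one, \eqref{eq:ode} conserves $F_t(y_t)$. Thus $G_t(y_t)$ is constant along trajectories and standard normal under $\pi_t$, and $\Phi_{t\to0}=\psi\circ G_t$.

\begin{lemma}\label{lem:target}
We have $\int x^2\D\pi\le1$ and $|\psi-\id|\le w$. For $t>0$ and $y\in\R$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $G_t$ is $4q_t$-Lipschitz, and $q_ty\le G_t(y)\le q_ty+w$;
\item $\Phi_{t\to0}$ is $2^{10}q_t$-Lipschitz, and $|\Phi_{t\to0}(y)-q_ty|\le\min\{w,2t/\beta\}$;
\item if $t\ge2$, then $\pi_t(y)\ge\frac12q_t\phi(q_ty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction moves mass to the left within each cell. Hence $\psi$ is the identity outside the cells, maps each cell to itself, and satisfies $x-w\le\psi(x)\le x$. In particular $|\psi(x)|\le|x|$, which gives the moment bound. It also gives $\psi'(x)=\phi(x)/(\omega\phi)(\psi(x))\le1/\beta$ almost everywhere.

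We have $\PN\le F_0\le\PN(\cdot+w)$. The difference $F_0-\PN$ is at most $w/5$ and vanishes outside $[0,1]$, while $1-\PN\ge0.15$ on $[0,1]$. Thus $1-F_0\ge\frac12(1-\PN)$. Convolving these inequalities with $\kappa_t$ gives
\begin{equation}\label{eq:cdf}
 \PN(q_ty)\le F_t(y)\le\PN(q_t(y+w)),\qquad1-F_t(y)\ge\tfrac12\big(1-\PN(q_ty)\big).
\end{equation}
This proves the two-sided bound in (a). Gaussian conditioning gives
\[
 \pi_t(y)=q_t\phi(q_ty)\,\omega_t(y),\qquad\omega_t(y):=\E\,\omega(q_t^2y+q_ttZ)\in[\beta,2].
\]
The function $I:=\phi\circ\PN^{-1}$ is concave and vanishes at $1$, so $I(p')\ge\frac{1-p'}{1-p}I(p)$ for $p\le p'$. By \eqref{eq:cdf}, $I(F_t(y))\ge\frac12\phi(q_ty)$. Therefore $0<G_t'=\pi_t/I(F_t)\le4q_t$, which completes (a).

Composing (a) with the properties of $\psi$ gives the Lipschitz constant and the bound $w$ in (b). Gaussian integration by parts gives $|\omega_t'|\le2q_t/t$. Along a trajectory of \eqref{eq:ode},
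\[
 \Big|\frac{\D}{\D t}(q_ty_t)\Big|=q_tt\,\frac{|\omega_t'(y_t)|}{\omega_t(y_t)}\le\frac2\beta ,
\]
and integration completes (b). Finally, for $t\ge2$, the variable $q_t^2y+q_ttZ$ lies in $[0,1]$ with probability at most $\phi(0)/(q_tt)<\frac12$. So $\omega_t\ge\frac12$, which is (c).
\end{proof}

Fix a grid level $t_*\ge2$. Choose budgets and a reference model by
\begin{equation}\label{eq:hard}
 (L_t,g_t):=\begin{cases}(2^{11}q_t,\ \Phi_{t\to0})&\text{if }0<t<t_*,\\ (8q_t,\ G_t)&\text{if }t\ge t_*.\end{cases}
\end{equation}
Let $f$ be the distilled model and $\mu:=\mu_{t_*}$.

\begin{lemma}\label{lem:gaps}
We have $\cE_t(g)\le w\mathbf 1_{\{t\ge t_*\}}$ and $V_t\le2w^2$ for all $t$, and $f_t=\Phi_{t\to0}$ for $t<t_*$. Every measurable $\chi\ge0$ that is bounded and vanishes outside $A$ satisfies
\begin{equation}\label{eq:excess}
 \int\chi\D(\mu-\pi)\ge\beta\int\chi(x)\D x .
\end{equation}
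\end{lemma}
\begin{proof}
By Lemma~\ref{lem:target}, $g_t$ is $L_t/2$-Lipschitz. Both $\Phi_{t\to0}$ and $G_t$ are constant along trajectories. So the only nonzero residual in \eqref{eq:approx} is at $\tau_i=t_*$, where it is at most $\sup|\psi-\id|\le w$. Theorem~\ref{thm:deficit} gives the claims about $V_t$ and $f_t$, and also $\|f_{t_*}-G_{t_*}\|\le w$.

Drop the subscript $t_*$ from $f$, $G$ and $q$. Under $\pi_{t_*}$, each of the events $G\in[-1,-\frac12]$ and $G\in[\frac54,\frac32]$ has probability above $0.038>16w^2$. By Chebyshev's inequality, each contains a point where $|f-G|\le\frac14$. Call these points $y_-<y_+$, so that $f(y_-)\le0$ and $f(y_+)\ge1$.

On $[y_-,y_+]$, Lemma~\ref{lem:target} gives $|qy|\le\frac32$ and $\pi_{t_*}(y)\ge\frac12q\phi(\frac32)\ge q/16$. The $8q$-Lipschitz map $f$ sends this interval onto a superset of $[0,1]$. For a Borel set $B\subset[0,1]$, the preimage of $B$ in $[y_-,y_+]$ thus has length at least $|B|/(8q)$. Hence $\mu(B)\ge|B|/128=2\beta|B|$. The density of $\pi$ is at most $\beta$ on $A$, and \eqref{eq:excess} follows.
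\end{proof}

\subsection{Persistence of the error}
Set $\lambda:=2^{-n-2}$, $b_n:=\lambda\beta/1920$ and $w_n:=b_n/n$.

\begin{lemma}\label{lem:persist}
Let $\nu'$ be obtained from a law $\nu$ by $0\le\ell\le n$ exact sampling steps at levels $1\ge s_1>\dots>s_\ell>0$. Put $s_1:=0$ if $\ell=0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $W_1(\nu',\pi)\ge\beta w/32-514\,ns_1-W_1(\nu,\mu)$.
\item If $s_1=1$ and $w\le w_n$, then $W_1(\nu',\pi)\ge b_nw^2-2W_1(\nu,\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the Markov operators
\[
 P_s\varphi(x):=\E\varphi\big(\Phi_{s\to0}(x+sZ)\big),\qquad P_s^0\varphi(x):=\E\varphi\big(q_s(x+sZ)\big).
\]
Let $P:=P_{s_1}\cdots P_{s_\ell}$ and $P^0:=P_{s_1}^0\cdots P_{s_\ell}^0$. Then $\int\varphi\D\nu'=\int P\varphi\D\nu$ and $\int\varphi\D\pi=\int P\varphi\D\pi$.

(a) Let $\varphi$ be the distance to $\R\setminus A$. It is $1$-Lipschitz, with integral $mw^2/16\ge w/32$. The difference $\varphi(q_sx)-\varphi(x)$ vanishes unless $0\le x\le1/q_s$, so its modulus is at most $1/q_s-1\le s$. With Lemma~\ref{lem:target}(b), this gives $\sup|P_s\varphi-\varphi|\le(2/\beta+2)s=514s$. Telescoping yields $\sup|P\varphi-\varphi|\le514\,ns_1$. Therefore
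\[
 \int\varphi\D(\nu'-\pi)\ge\int\varphi\D(\mu-\pi)-514\,ns_1-W_1(\nu,\mu),
\]
and \eqref{eq:excess} proves (a).

(b) Let $\varphi(x):=|x|$, $u:=P\varphi$ and $u^0:=P^0\varphi$. The operators $P_s^0$ preserve $1$-Lipschitz functions, and on such functions $P_s$ and $P_s^0$ differ by at most $w$. By telescoping, the function
\[
 y\mapsto(P_{s_2}\cdots P_{s_\ell}\varphi)(\Phi_{1\to0}(y))-(P_{s_2}^0\cdots P_{s_\ell}^0\varphi)(q_1y)
\]
is bounded in modulus by $nw$. Its convolution with $\kappa_1$ is $u-u^0$. Since $\E|Z|<1$ and $\E|Z^2-1|<1$, the first two derivatives of $u-u^0$ are bounded in modulus by $nw\le1$. In particular, $u$ is $2$-Lipschitz.

We have $u^0(x)=\E|Qx+\sigma Z|$, where $Q:=\prod_jq_{s_j}\in[2^{-n/2},2^{-1/2}]$ and $\sigma:=\sqrt{1-Q^2}\in[Q,1]$. Its second derivative is $2Q^2\phi(Qx/\sigma)/\sigma$. This is positive everywhere and at least $2^{1-n}\phi(1)\ge\lambda$ on $[0,1]$. Hence
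\[
 u''\ge\lambda\mathbf 1_{[0,1]}-nw .
\]
On each interval $[x_j,x_j+w/2)$ of $A$, define $\chi(x):=\frac{w^2}8z^2(1-z)^2$ with $z:=2(x-x_j)/w$, and set $\chi:=0$ elsewhere. Then $\chi$ has a $1$-Lipschitz derivative, and $\int\chi\D x=mw^3/480\ge w^2/960$. It follows that $u+\lambda\chi+nwx^2/2$ is convex. Since $\mu\preceq\pi$, Lemma~\ref{lem:gaps} gives
\[
 \int u\D(\pi-\mu)\ge\lambda\int\chi\D(\mu-\pi)-\frac{nw}2V_{t_*}\ge2b_nw^2-nw^3\ge b_nw^2 .
\]
Finally, $W_1(\nu',\pi)\ge\int\varphi\D(\pi-\nu')=\int u\D(\pi-\nu)\ge b_nw^2-2W_1(\nu,\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(b)}
Fix a decreasing schedule and write $\cW:=\cW_1(t_1,\dots,t_n)$. Choose $K\ge8$, depending only on $n$, such that $32n/K^2\le b_n$.

\emph{Step 1: the initialization.} For $0<a\le\frac12$, the target $\mathcal N(\frac12,a^2)$ has exact maps $y\mapsto\frac12+q_{t/a}(y-\frac12)$. With budgets $2q_{t/a}$ and these maps as reference, it is an instance whose trained model is exact. Comparing means gives
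\begin{equation}\label{eq:init}
 \cW\ge\Theta_a/2,\qquad\Theta_a:=\prod_{j=1}^nq_{t_j/a}.
\end{equation}
If $t_1<1$, the choice $a=\frac12$ gives $\cW\ge5^{-n/2}/2$, which suffices. We may therefore assume $\bar t_1=1$.

\emph{Step 2: one large drop in the schedule.} We claim that, for $1\le k\le n$,
\begin{equation}\label{eq:drop}
 \bar t_{k+1}\le\bar t_k/K\quad\Longrightarrow\quad
 \cW\ge c\,\min\big\{\eps\bar t_k,\ \eps^2\bar t_k^{\,2}/\bar t_{k+1}\big\},
\end{equation}
where $c>0$ depends only on $n$ and the second entry is $+\infty$ for $k=n$. The hypothesis implies $t_{k+1}=\bar t_{k+1}$.

Consider parameters $a$ and $w$ with
\begin{equation}\label{eq:parameters}
 a>0,\qquad t_{k+1}\le a\le\bar t_k/K,\qquad0<w\le w_n,\qquad aw\le\eps\bar t_k .
\end{equation}
Take the construction \eqref{eq:hard} on the grid $\cT/a$ with $t_*=t_k/a$, and dilate space and noise levels by $a$. The resulting budgets are at most $2^{11}q_{t/a}\le\Lambda q_t$. The reference error is at most $aw\mathbf 1_{\{t\ge t_k\}}\le\eps\bar t$. So this is an instance. Training and sampling commute with the dilation. Hence $\cW\ge aW_1(\rho_n,\pi)$, where from now on $\rho_j$ and $\pi$ refer to the undilated construction with schedule $(t_j/a)$.

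Its first $k$ levels are at least $K$ and have budgets $8q_{t_j/a}\le8/K\le1$. The remaining levels are at most $1$. They are exact steps and have $q_{t_j/a}\ge1/8$. By \eqref{eq:onestep}, \eqref{eq:smoothing}, the bound $V_t\le2w^2$ and \eqref{eq:init},
\begin{equation}\label{eq:input}
 W_1(\rho_k,\mu)\le8^k\prod_{j\le k}q_{t_j/a}+\frac8K\cdot\frac{nw^2}K
 \le8^n\Theta_a+\frac{b_nw^2}4\le2\cdot8^n\cW+\frac{b_nw^2}4 .
\end{equation}
Let $\gamma:=\beta w_n/(128\cdot514\,nK)$. We distinguish two cases; in both, \eqref{eq:parameters} holds.

If $t_{k+1}\le\gamma\eps\bar t_k$, take $a=\bar t_k/K$ and $w=w_n\eps$. Both $514\,nt_{k+1}/a$ and $b_nw^2/4$ are at most $\beta w/128$. Lemma~\ref{lem:persist}(a) with $\nu=\rho_k$, together with \eqref{eq:input} and $a\le1$, gives
\[
 (1+2\cdot8^n)\,\cW\ge\frac{a\beta w}{64}=\frac{\beta w_n}{64K}\,\eps\bar t_k .
\]
If $t_{k+1}>\gamma\eps\bar t_k$, take $a=t_{k+1}$ and $w=\gamma w_n\eps\bar t_k/a$. Lemma~\ref{lem:persist}(b) and \eqref{eq:input} give
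\[
 (1+4\cdot8^n)\,\cW\ge\frac{ab_nw^2}2=\frac{b_n\gamma^2w_n^2}2\,\frac{\eps^2\bar t_k^{\,2}}{t_{k+1}} .
\]
This proves \eqref{eq:drop}.

\emph{Step 3: every schedule has a costly drop.} Let $z_k:=(\varrho/K)^{2^{k-1}-1}$, so that $z_1=1$ and $z_{k+1}=(\varrho/K)z_k^2$. Let $k\le n$ be the largest index with $\bar t_k\ge z_k$; it exists because $\bar t_1=1$. By maximality, or by $t_{n+1}=0$ if $k=n$,
\[
 \bar t_{k+1}\le(\varrho/K)\,\bar t_k^{\,2}\le\bar t_k/K .
\]
Thus \eqref{eq:drop} applies. Its second entry is at least $\eps^2/\varrho$. Its first entry is at least $\eps z_n\ge K^{-2^{n-1}}\eps^2/\varrho$. Since $\eps^2/\varrho=\eps^{2-2^{1-n}}$, the proof is complete.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}
(a) Consider the two targets $\mathcal N(\theta,\frac14)$ with $\theta=\pm\eps/2$. For both, take $g_t(y):=q_{2t}y$ and $L_t:=2q_{2t}$. The trajectories are $y_t=\theta+(y_0-\theta)/q_{2t}$, so $g_t(y_t)=y_0-(1-q_{2t})\theta$. Hence $\cE_t(g)=(1-q_{2t})\eps/2\le\eps\bar t$, and both are instances. They share their reference model and their targets are at $W_1$ distance $\eps$. Any output law is at distance at least $\eps/2$ from one of them.

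(b) Let $\pi:=(1-p)\delta_0+p\delta_M$ with $pM^2=\eps^2/4$ and $M$ large, and let $L_t:=\Lambda q_t$. The ramp $\chi(y):=\min\{M,(3y-M)_+\}$ is $3$-Lipschitz and equals the identity on the support of $\pi$. Take $g_t:=\chi$ for $0<t<1$ and $g_t:=0$ for $t\ge1$.

For $t\le1$, the event $X+tZ\in[M/3,2M/3]$ forces $|Z|\ge M/3$. By \eqref{eq:ode} and Jensen's inequality, the time derivative of $\chi(y_t)$ has $L^2$ norm at most $\iota_M:=3(\E[Z^2\mathbf 1_{\{|Z|\ge M/3\}}])^{1/2}$. Therefore $\cE_t(g)\le\iota_Mt$ for $t<1$, and $\cE_t(g)\le\eps/2+2\iota_M$ for $t\ge1$. Since $\iota_M\to0$, this is an instance for large $M$.

The output $X^{(n)}$ of the trained sampler is an $n\Lambda^n$-Lipschitz function of $(Z^{(1)},\dots,Z^{(n)})$. We may assume $\cW_2\le1$, so that $|\E X^{(n)}|\le2$. Gaussian concentration then gives $\E(X^{(n)}-M/2)_+^2\to0$ as $M\to\infty$. On the other hand, $\E(X-M/2)_+^2=\eps^2/16$. The map $x\mapsto(x-M/2)_+$ is $1$-Lipschitz, so $W_2(\rho_n,\pi)\ge\eps/4-o(1)$. Letting $M\to\infty$ proves the claim.\qed

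\end{document}
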